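\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathfrak{E}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}

\title{Topology of the Short-Run Parameter Space in Co-integrated Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and McElroy (2021) split a co-integrated vector autoregression (VAR) into a difference operator and a stable factor, and parameterize the latter. We ask whether the short-run coefficients have an unconstrained parameterization once the long-run matrix $\Pi$ is specified. For lag order $k\geq 3$ they never do. In dimension $m$, the set of short-run coefficients giving $r$ unit roots, $0<r<m$, and otherwise stable roots is never contractible, and it is connected if and only if $r\geq 2$. For a bivariate system it has exactly $k$ or $k-1$ components, according to the sign of $(-1)^k\tr\Pi$. For $r\geq2$ it has the homology of the loop space of a Stiefel manifold in degrees below $(k-2)(m-2)+r-2$. With one co-integrating relation we compute its homology in all degrees. The main tool is a parameterization by $k$ stable matrices in which the long-run matrix becomes a product.
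\end{abstract}

\section{Introduction}

Following Engle and Granger (1987) and Johansen (1995), co-integrated series are usually modeled in error correction form. An $m$-dimensional VAR($k$) process $\Phi(B)Y_t=Z_t$ is written with
\[
\Phi(z)=(1-z)\Big(I_m-\sum_{j=1}^{k-1}\Gamma_jz^j\Big)-\Pi z ,
\]
which separates the long-run matrix $\Pi=-\Phi(1)$ from the short-run coefficients $\Gamma_j$. Throughout, coefficients are real and $\Pi$ has rank $q=m-r$, where $0<r<m$. We call $\Phi$ {\it admissible} if the polynomial $\det\Phi(z)/(1-z)^r$ has no zero in $|z|\leq1$. This is the usual I(1) condition with $r$ unit roots. Let $\G_k(\Pi)$ be the set of admissible polynomials of degree at most $k$ with long-run matrix $\Pi$. Through $(\Gamma_1,\ldots,\Gamma_{k-1})$ it is an open subset of $\R^{(k-1)m^2}$.

For stationary models the root condition can be removed by a change of variables. The recursion of Whittle (1963) leads to such parameterizations in Ansley and Kohn (1986), Roy et al.\ (2019), Heaps (2023) and Paulin and Elvira (2026). For unit root models, Bauer et al.\ (2020) develop state space parameterizations, while Roy and McElroy (2021) work with the VAR polynomial itself. They factor it as $\Phi=\Upsilon\Delta_U$, where $\Upsilon$ is stable, $\Delta_U(z)=I_m-Uz$, and $U$ is the orthogonal projector onto the null space of $\Pi$. They also give a factorization with the difference operator $\Delta_W$ on the other side, where $W$ projects onto the null space of $\Pi'$.

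When one of these operators is prescribed, the remaining parameters range over a Euclidean space. It is natural to ask what happens when both are prescribed, or when one prescribes the matrix $\Pi$ that determines them. The second case arises whenever a prior is specified for the $\Gamma_j$ given $\Pi$, or a likelihood is profiled over the $\Gamma_j$ under the root condition. We have found no treatment of either question.

The closest results come from two other areas. In control theory, the components of some sets of stabilizing controllers have been counted or bounded; see Bu et al.\ (2019) for scalar output feedback and Zheng et al.\ (2021) for controllers of full order. Those sets do not include $\G_k(\Pi)$. In topology, Brockett (1976) counted the components of spaces of real rational functions, and Segal (1979) showed that spaces of rational functions approximate loop spaces. Kozlowski and Yamaguchi (2000) and Mostovoy (2001) obtained such approximations for tuples of real polynomials without a common real zero. Our results are of this type, but the constraint is the stability of a determinant on a disc.

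The objectives of this paper are:
\begin{enumerate}
\item To parameterize co-integrated VAR($k$) models so that the long-run matrix is a product of $k$ first order terms (Theorem~\ref{thm:product}).
\item To show that $\G_k(\Pi)$ approximates a loop space in an explicit range, and to decide when it is connected (Theorems~\ref{thm:loop} and~\ref{thm:connected}).
\item To obtain exact answers at every lag order when there is one co-integrating relation and, for prescribed $U$ and $W$, also when there is one unit root (Theorems~\ref{thm:rankone} and~\ref{thm:twosided}).
\end{enumerate}
All proofs are in the Appendix.

\section{First Order Processes}

\subsection{Factorization}

Write $\Pi=\alpha\beta'$, where $\beta$ is $m\times q$ with $\beta'\beta=I_q$, so that $U=I_m-\beta\beta'$. We keep $\beta$ fixed. Let $\St_n$ be the set of real $n\times n$ matrices with spectral radius less than one. Let $\V$ be the set of real $m\times q$ matrices of rank $q$. It has the homotopy type of the Stiefel manifold of orthonormal $q$-frames in $\R^m$.

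When $k=1$ there are no short-run coefficients. With $x=-\alpha$ we have
\[
\Phi(z)=(I_m-Cz)\Delta_U(z),\qquad C=(\beta-x)\beta',\qquad x=(I_m-C)\beta .
\]
Every matrix $C$ with $CU=0$ has this form, and its nonzero eigenvalues are those of $I_q-\beta'x$. Hence $\Phi$ is admissible exactly when $x$ belongs to
\[
\X=\{x\in\R^{m\times q}: I_q-\beta'x\in\St_q\}.
\]
This is an open subset of $\V$, star-shaped about $\beta$.

\subsection{The action of a stable factor}

Multiplying a polynomial on the left by a stable factor $I_m-Cz$ multiplies its long-run matrix by $I_m-C$. We need to know which changes can be made in this way. For real $m\times j$ matrices $w$ and $y$, with $1\leq j<m$, write
\[
w\to y\quad\mbox{if } (1-z)w+zy \mbox{ has rank $j$ for all complex $z$ with } |z|\leq1 .
\]
This is an open condition, and it forces both matrices to have rank $j$.

\begin{Proposition}\label{prop:step}
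Let $w$ and $y$ have rank $j$.
\begin{enumerate}
\item[(a)] $w\to y$ if and only if $y=(I_m-C)w$ for some $C\in\St_m$.
\item[(b)] For fixed $y$, the set $\{w:w\to y\}$ is star-shaped about $y$. Its complement in $\R^{m\times j}$ is closed, semialgebraic and of codimension at least $m-j$.
\item[(c)] Suppose $w$ and $y$ depend continuously on a point $p$ of a metrizable space. Then the projection
\[
\{(p,C):C\in\St_m,\ (I_m-C)w(p)=y(p)\}\longrightarrow\{p:w(p)\to y(p)\}
\]
is a homotopy equivalence.
\end{enumerate}
\end{Proposition}

\section{The Co-integrated VAR($k$)}

\subsection{Factorization}

For $k\geq1$ define
\[
\E_k=\Big\{\Upsilon(z)=I_m-\sum_{j=1}^k\Upsilon_jz^j:\ \Upsilon_kU=0,\ \det\Upsilon(z)\neq0\mbox{ for }|z|\leq1\Big\}.
\]
Then $\E_k\subset\E_{k+1}$, and the deformation $\Upsilon(sz)$, $0\leq s\leq1$, contracts $\E_k$ to a point. Put $\ev(\Upsilon)=\Upsilon(1)\beta\in\V$, and for $A\subset\V$ let $\E_k(A)=\{\Upsilon\in\E_k:\ev(\Upsilon)\in A\}$. The next statement is the factorization of Roy and McElroy (2021, Theorem 1), with no restriction on zero roots.

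\begin{Proposition}\label{prop:factor}
Let $y=-\alpha$. The map $\Upsilon\mapsto\Upsilon\Delta_U$ is a homeomorphism from $\E_k(\{y\})$ onto $\G_k(\Pi)$.
\end{Proposition}

\subsection{Parameterization}

A real matrix polynomial need not be a product of real first order factors, and such a product need not be unique. Nevertheless its value at $z=1$ behaves as if there were a unique factorization.

\begin{Theorem}\label{thm:product}
For $k\geq2$ there is a homeomorphism $\E_{k-1}\times\St_m\to\E_k$, written $(\Psi,C)\mapsto C\star\Psi$ and rational in both directions, such that
\[
(C\star\Psi)(1)=(I_m-C)\Psi(1),\qquad 0\star\Psi=\Psi .
\]
Consequently $\E_k$ is parameterized by the matrices $C_1,\ldots,C_k\in\St_m$ with $C_1U=0$, and the long-run matrix of $\Upsilon\Delta_U$ is
\[
\Pi=-(I_m-C_k)\cdots(I_m-C_1)(I_m-U).
\]
\end{Theorem}

For a stationary scalar autoregression the analogous product formula is classical, the $C_j$ being the partial autocorrelations. The proof uses Whittle's recursion, with the backward residual normalized at $z=1$. Roy and McElroy place the rank restriction on the last step of the recursion. Here it falls on the first step, which is what permits induction on $k$. Since $\St_n$ is homeomorphic to $\R^{n^2}$ (Ansley and Kohn, 1986) and $\X\cong\St_q\times\R^{rq}$, the set $\E_k$ is indeed a Euclidean space.

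Put $x_j=(I_m-C_j)\cdots(I_m-C_1)\beta$. These matrices retain all the homotopy information.

\begin{Proposition}\label{prop:polygon}
For $A\subset\V$, the map $\Upsilon\mapsto(x_1,\ldots,x_k)$ is a homotopy equivalence from $\E_k(A)$ to
\begin{equation}\label{eq:chains}
\{(x_1,\ldots,x_k):\ x_1\in\X,\ x_1\to x_2\to\cdots\to x_k,\ x_k\in A\}.
\end{equation}
The path $\Upsilon(t)\beta$, $0\leq t\leq1$, is homotopic in $\V$, with fixed end points, to the polygon with vertices $\beta,x_1,\ldots,x_k$.
\end{Proposition}

\subsection{A prescribed long-run matrix}

Let $\mathcal P$ be the space of continuous paths in $\V$ from $\beta$ to $-\alpha$. It is homotopy equivalent to the loop space $\Omega\V$. Because $\Phi(t)\beta=\Upsilon(t)\beta$, there is a continuous map
\[
h:\G_k(\Pi)\to\mathcal P,\qquad h(\Phi)(t)=\Phi(t)\beta,\quad 0\leq t\leq1 .
\]
Give $\G_\infty(\Pi)=\bigcup_k\G_k(\Pi)$ the direct limit topology. Homology is taken with integer coefficients.

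\begin{Theorem}\label{thm:loop}
\begin{enumerate}
\item[(a)] The map $h:\G_\infty(\Pi)\to\mathcal P$ is a weak homotopy equivalence.
\item[(b)] Let $r\geq2$, $k\geq2$ and $n_k=(k-2)(m-2)+r-2$. Then $h_*:H_i(\G_k(\Pi))\to H_i(\mathcal P)$ is bijective for $i<n_k$ and surjective for $i=n_k$.
\end{enumerate}
\end{Theorem}

The range in (b) holds for every $\Pi$ of rank $q$, with no genericity assumption. The next result answers the question in the Introduction.

\begin{Theorem}\label{thm:connected}
For every $\Pi$ of rank $m-r$ and every $k\geq2$, the set $\G_k(\Pi)$ is nonempty and $(r-2)$-connected. For $k\geq3$ its reduced homology in degree $r-1$ is nonzero. Thus for $k\geq3$ it is connected if and only if $r\geq2$, and it is never homeomorphic to a Euclidean space.
\end{Theorem}

When $r=1$, the homotopy class of $h(\Phi)$ is a discrete invariant of the model. It is a winding number if $m=2$, and it takes two values if $m\geq3$, since $\V$ is then homotopy equivalent to $SO(m)$. By Theorem~\ref{thm:loop}(a), two members of $\G_k(\Pi)$ can be joined in $\G_n(\Pi)$ for some $n$ if and only if their invariants agree.

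\subsection{One co-integrating relation}

\begin{Theorem}\label{thm:rankone}
Let $\Pi$ have rank one and let $k\geq2$. Put $\ell=k-1$ if $(-1)^k\tr\Pi>0$, and $\ell=k-2$ otherwise.
\begin{enumerate}
\item[(a)] If $\tr\Pi>-2^k$, then $\G_k(\Pi)$ has the homotopy type of a CW complex with $\ell+1$ cells, of dimensions $j(m-2)$, $0\leq j\leq\ell$. Its homology is free, with one generator for each cell.
\item[(b)] If $\tr\Pi\leq-2^k$, it has the homotopy type of the wedge of such a complex with a sphere of dimension $(k-1)(m-1)-1$.
\end{enumerate}
In particular, for $m=2$ and $k\geq3$ there are exactly $k$ components if $(-1)^k\tr\Pi>0$, and exactly $k-1$ otherwise.
\end{Theorem}

For $k=2$ and $-4<\tr\Pi\leq0$ the set is contractible, so the condition $k\geq3$ in Theorem~\ref{thm:connected} is needed. The range in Theorem~\ref{thm:loop}(b) is also sharp for $q=1$. Indeed, if $m\geq3$ and $\tr\Pi=0$, the homology of $\G_k(\Pi)$ vanishes in degree $n_k+1=(k-1)(m-2)$, whereas that of $\Omega S^{m-1}$ is $\mathbb Z$.

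\subsection{Prescribed left and right difference operators}

Let $U$ and $W$ be orthogonal projectors of rank $r$. Let $\mathfrak T_k(U,W)$ be the set of admissible polynomials of degree at most $k$, with $r$ unit roots, such that $\Pi U=0=W\Pi$. These are the models whose two factorizations have difference operators $\Delta_U$ and $\Delta_W$. Equivalently, the co-integrating space and the adjustment space are both given.

\begin{Theorem}\label{thm:twosided}
For $k\geq2$ and all $U,W$, the set $\mathfrak T_k(U,W)$ is nonempty and disconnected. Suppose further that $q=1$ or $r=1$. Let $a$ and $u$ be unit vectors spanning the ranges of $I_m-U$ and $I_m-W$ in the first case, and of $U$ and $W$ in the second. Then $\mathfrak T_k(U,W)$ is homotopy equivalent to the disjoint union of two complexes as in Theorem~\ref{thm:rankone}(a). Their values of $\ell$ are $k-1$ and $k-2$ if $a'u\neq0$, and both are $k-2$ if $a'u=0$.
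\end{Theorem}

For $m=2$ this gives $2k-1$ contractible components when $a'u\neq0$, and $2k-2$ when $a'u=0$.

\section{An example}

Take $m=2$, $k=3$ and $\Pi=\mathrm{diag}(-1,0)$. The simplest admissible model is $\Phi^{(0)}(z)=\mathrm{diag}(1,1-z)$, a white noise paired with a random walk. A second one is
\[
\Phi^{(1)}(z)=\begin{pmatrix}1+9z-36z^2+27z^3&-18z+27z^2\\ 6z-15z^2+9z^3&1-9z+9z^2\end{pmatrix}\begin{pmatrix}1&0\\0&1-z\end{pmatrix}.
\]
The first factor has determinant one. Hence the two models share their long-run matrix, both difference operators, and the determinant $1-z$.

Here $h(\Phi)$ is the first column of $\Phi$, so $h(\Phi^{(0)})$ is constant. For $\Phi^{(1)}$ the second coordinate is $3t(1-t)(2-3t)$. It changes sign in $(0,1)$ only at $t=2/3$, where the first coordinate is $-1$. The path therefore circles the origin once. No continuous family of admissible models with this $\Pi$ joins the two, whatever the lag order. Conjugating $\Phi^{(1)}$ by $\mathrm{diag}(1,-1)$ reverses the winding. By Theorem~\ref{thm:rankone}, these three models represent all the components of $\G_3(\Pi)$.

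\section{Discussion}

The long-run and short-run parameters are algebraically independent, but the root condition links them topologically. With one unit root and $k\geq3$, a procedure that holds $\Pi$ fixed and moves the $\Gamma_j$ continuously through admissible values cannot reach the whole parameter set. With $\beta$ fixed, the invariant can be changed only by carrying $\alpha$ around a non-contractible loop in $\V$. Moreover, for no $r$ and no $k$ is there a continuous rule assigning admissible short-run coefficients to every $\alpha\in\V$, since such a rule would make $\V$ a retract of the contractible set $\E_k$. The coordinates of Theorem~\ref{thm:product} avoid both problems by moving $\alpha$ and the $\Gamma_j$ together.

For $r=1$, $m\geq3$ and $k\geq 3$ we have shown that $\G_k(\Pi)$ has at least two components, and that exactly two remain in the limit. We have not determined the number at finite $k$. Nor have we studied how much likelihood or posterior mass the additional components carry in applications.

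\appendix
\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We often use the following {\it convexity principle}. If an open subset of a vector bundle over a metrizable space has convex fibers, then its projection onto its image is a homotopy equivalence. Indeed, a partition of unity provides a section, and straight lines deform the set onto that section.

\pf{Proposition \ref{prop:step}}
(a) If $y=(I_m-C)w$ with $C\in\St_m$, then $(1-z)w+zy=(I_m-zC)w$ has rank $j$ on the disc. Conversely, the solutions of $Cw=w-y$ are $C=C_0+Lw_\perp'$, where $C_0$ is one solution, $L$ is arbitrary, and $w_\perp$ spans the orthogonal complement of the range of $w$. By the test of Hautus (1970), some $L$ makes $C$ stable unless $w_\perp'$ annihilates an eigenvector of $C_0$ with eigenvalue $|\lambda|\geq1$. Such an eigenvector has the form $wv$, with $(w-y)v=\lambda wv$. Then $(1-z)w+zy$ annihilates $v$ at $z=1/\lambda$, which $w\to y$ excludes.

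(b) For $0\leq s\leq1$, replacing $w$ by $y+s(w-y)$ in $(1-z)w+zy$ has the same effect as replacing $z$ by $1-s+sz$, which stays in the disc. This gives the first claim. Next, $\nu=-z/(1-z)$ maps the closed disc without $1$ onto $\mathrm{Re}\,\nu\leq1/2$. So $w\to y$ fails exactly when
\begin{equation}\label{eq:bad}
wv=\nu yv\quad\mbox{for some complex $v\neq0$ and some $\nu$ with }\mathrm{Re}\,\nu\leq1/2 .
\end{equation}
If $\nu$ is real, $v$ can be taken real. The pair consisting of $\nu$ and the line through $v$ has $j$ parameters and imposes $m$ independent linear conditions on $w$. If $\nu$ is not real, the real and imaginary parts of $v$ are independent, because $y$ is injective. There are then $2j$ real parameters and $2m$ conditions. The codimension is therefore at least $m-j$. This count does not use the restriction on $\mathrm{Re}\,\nu$.

(c) We use a standard change of variables (Boyd et al., 1994). A matrix $C$ is stable if and only if $\Lambda-C'\Lambda C>0$ for some symmetric $\Lambda>0$. Consider the triples $(p,C,\Lambda)$ satisfying these inequalities and $(I_m-C)w=y$. Forgetting $\Lambda$ is a homotopy equivalence by the convexity principle. In terms of $F=\Lambda C$, the conditions read
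\[
Fw=\Lambda(w-y),\qquad\begin{pmatrix}\Lambda&F'\\F&\Lambda\end{pmatrix}>0 .
\]
The equation defines a vector bundle with fiber coordinates $(\Lambda,F)$, since $w$ has full column rank. The inequality is open and convex. So the projection to $p$ is also a homotopy equivalence onto its image, and (a) identifies the image. $\Box$

\pf{Proposition \ref{prop:factor}}
If $\Upsilon\in\E_k(\{y\})$, then $\Phi=\Upsilon\Delta_U$ has degree at most $k$, with $\Phi(1)=y\beta'=-\Pi$ and $\det\Phi(z)=(1-z)^r\det\Upsilon(z)$. Conversely, if $\Phi\in\G_k(\Pi)$ then $\Phi(1)U=0$. Hence
\[
\Upsilon(z)=\Phi(z)\Delta_U(z)^{-1}=\Phi(z)(I_m-U)+\Phi(z)U/(1-z)
\]
is a polynomial of degree at most $k$ with $\Upsilon_kU=0$ and $\Upsilon(1)\beta=y$. The same determinant identity shows that it is stable. Both maps are affine. $\Box$

\pf{Theorem \ref{thm:product}}
For $k\geq0$ let $\Hs_k$ be the space of row polynomials $\rho=\rho_0+\cdots+\rho_kz^k$, $\rho_j\in\R^{1\times m}$, with $\rho_kU=0$. For $k\geq1$ it contains $\Hs_{k-1}$, and $z\Hs_{k-1}=\{\rho\in\Hs_k:\rho_0=0\}$ has codimension $m$. Call an inner product on $\Hs_k$ {\it Toeplitz} if $\|z\rho\|=\|\rho\|$ for $\rho\in\Hs_{k-1}$. For matrix polynomials, $\langle\cdot,\cdot\rangle$ denotes the matrix of inner products of their rows.

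{\it Step 1.} Let $k\geq1$. A Toeplitz inner product determines a unique $\Upsilon$ with $\Upsilon(0)=I_m$ whose rows lie in $\Hs_k$ and are orthogonal to $z\Hs_{k-1}$. Put $\Sigma=\langle\Upsilon,\Upsilon\rangle$. We claim that this is a bijection onto the pairs with $\Upsilon\in\E_k$ and $\Sigma>0$.

For any $\Upsilon$ with $\Upsilon(0)=I_m$ and rows in $\Hs_k$, define $R:\Hs_k\to\Hs_{k-1}\subset\Hs_k$ by $\rho=\rho_0\Upsilon+zR\rho$. After complexification, $R\rho=\lambda\rho$ means $(1-\lambda z)\rho=\rho_0\Upsilon$. Thus every eigenvector has $\rho_0\neq0$, and $\det\Upsilon(1/\lambda)=0$ if $\lambda\neq0$. Conversely, if $v\Upsilon(1/\lambda)=0$ with $v\neq0$, then $v\Upsilon/(1-\lambda z)$ is an eigenvector. So $\Upsilon\in\E_k$ if and only if $R$ has spectral radius less than one.

If $(\Upsilon,\Sigma)$ comes from a Toeplitz inner product, then
\begin{equation}\label{eq:lyap}
\|\rho\|^2=\rho_0\Sigma\rho_0^*+\|R\rho\|^2 .
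\end{equation}
Applied to an eigenvector this gives $|\lambda|<1$, so $\Upsilon\in\E_k$. Conversely, given $\Upsilon\in\E_k$ and $\Sigma>0$, equation \eqref{eq:lyap} has the unique solution $\|\rho\|^2=\sum_{j\geq0}(R^j\rho)_0\Sigma(R^j\rho)_0^*$. It is positive definite because $\rho=\sum_jz^j(R^j\rho)_0\Upsilon$ as a power series. It is Toeplitz because $R(z\rho)=\rho$. Finally $R$ annihilates the rows of $\Upsilon$, so by \eqref{eq:lyap} they are orthogonal to $z\Hs_{k-1}$ and have Gram matrix $\Sigma$. This proves the claim.

{\it Step 2.} Let $k\geq2$, and fix a Toeplitz inner product on $\Hs_{k-1}$, with associated pair $(\Psi,\Lambda)$. Transport it to $z\Hs_{k-1}$ through multiplication by $z$. The two inner products agree on $\mathcal K=\Hs_{k-1}\cap z\Hs_{k-1}=z\Hs_{k-2}$. Let $\mathcal F$ and $\mathcal B$ be the orthogonal complements of $\mathcal K$ in $\Hs_{k-1}$ and in $z\Hs_{k-1}$. Both have dimension $m$, and the rows of $\Psi$ are a basis of $\mathcal F$. Since $k\geq2$, the constants lie in $\Hs_{k-1}$, and so $\Hs_k=\mathcal F\oplus\mathcal K\oplus\mathcal B$.

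For an inner product space $\mathcal L$ of row polynomials, put $K(\mathcal L)=\sum_\rho\rho(1)'\rho(1)$, summed over an orthonormal basis. This does not depend on the basis, and it is additive over orthogonal sums. Multiplication by $z$ does not change values at $1$, so $K(z\Hs_{k-1})=K(\Hs_{k-1})$. Subtracting $K(\mathcal K)$ gives
\begin{equation}\label{eq:CD}
K(\mathcal B)=K(\mathcal F)=\Psi(1)'\Lambda^{-1}\Psi(1).
\end{equation}
This matrix is nonsingular, so evaluation at $1$ is bijective on $\mathcal B$. Let $\Psi^\flat$ be the unique matrix with rows in $\mathcal B$ and $\Psi^\flat(1)=\Psi(1)$. Then $K(\mathcal B)=\Psi(1)'\langle\Psi^\flat,\Psi^\flat\rangle^{-1}\Psi(1)$, and \eqref{eq:CD} yields $\langle\Psi^\flat,\Psi^\flat\rangle=\Lambda$.

A Toeplitz extension to $\Hs_k$ is specified by the one remaining block, which we write as $\langle\Psi,\Psi^\flat\rangle=C\Lambda$. The only constraint is positive definiteness, that is, $\Lambda-C\Lambda C'>0$. The pair associated with the extension is
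\[
\Upsilon=\Psi-C\Psi^\flat,\qquad\Sigma=\Lambda-C\Lambda C' .
\]
Now fix $\Sigma=I_m$. The equation $\Lambda-C\Lambda C'=I_m$ has a positive definite solution if and only if $C\in\St_m$, and the solution is then unique. By Step 1, $C\star\Psi=\Psi-C\Psi^\flat$ is therefore a bijection $\E_{k-1}\times\St_m\to\E_k$. It has the two stated properties. In both directions it is computed by solving nonsingular linear systems, so it is a rational homeomorphism. Iterating down to $\E_1=\{I_m-C_1z:C_1\in\St_m,\ C_1U=0\}$ gives the last assertion. $\Box$

\pf{Proposition \ref{prop:polygon}}
By Theorem~\ref{thm:product} and Section 2.1, $\E_k(A)$ is homeomorphic to the set of $(x_1,\ldots,x_k,C_2,\ldots,C_k)$ with $x_1\in\X$, $x_k\in A$, $C_j\in\St_m$ and $x_j=(I_m-C_j)x_{j-1}$. Proposition~\ref{prop:step}(c) removes the $C_j$ one at a time.

The map $(s,t)\mapsto((sC)\star\Psi)(t)\beta$ sends the unit square into $\V$. It shows that the path of $C\star\Psi$ is homotopic to the path of $\Psi$ followed by the segment from $\ev(\Psi)$ to $\ev(C\star\Psi)$. The path of $I_m-C_1z$ is the segment from $\beta$ to $x_1$, and the second claim follows by induction. $\Box$

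\pf{Theorem \ref{thm:loop}}
(a) Let $\E_\infty=\bigcup_k\E_k$, with the direct limit topology. We show that $\ev:\E_\infty\to\V$ is a Serre fibration. Let $\Psi$ be a continuous map from a cube into $\E_\infty$, hence into some $\E_k$. Let $\gamma(p,t)$ be a homotopy in $\V$ with $\gamma(p,0)=\ev(\Psi(p))$. Put
\[
\gamma_i(p,t)=\gamma(p,\min(t,i/n)),\qquad C_i=(\gamma_{i-1}-\gamma_i)(\gamma_{i-1}'\gamma_{i-1})^{-1}\gamma_{i-1}' .
\]
For large $n$, compactness gives $\|C_i\|<1$ for all $p$, $t$ and $1\leq i\leq n$. Also $(I_m-C_i)\gamma_{i-1}=\gamma_i$, and $C_i=0$ at $t=0$. Thus $C_n\star(\cdots\star(C_1\star\Psi))$ is a lift of $\gamma$ starting at $\Psi$.

The assignment $\Upsilon\mapsto(t\mapsto\Upsilon(t)\beta)$ maps this fibration to the fibration of paths in $\V$ starting at $\beta$. The base is connected, and both total spaces are weakly contractible. The homotopy exact sequences show that the map of fibers, which is $h$, is a weak equivalence.

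\medskip
(b) We prove a stronger statement, in which only some columns of $\ev(\Upsilon)$ are prescribed. Let $T\subset\R^q$ be a subspace of dimension $j\geq1$, let $\tau:T\to\R^m$ be linear and injective, and put $\V_\tau=\{w\in\V:w|_T=\tau\}$. Define $c_1(j)=0$, and $c_k(j)=(k-2)(m-2)+m-j-1$ for $k\geq2$. We claim that
\begin{equation}\label{eq:claim}
H_n\big(\E_{k+1}(\V_\tau),\E_k(\V_\tau)\big)=0\quad\mbox{for }n<c_k(j).
\end{equation}
For $j=q$ the set $\V_\tau$ is a point, and $c_k(q)=n_k+1$ for $k\geq2$. This number increases with $k$, so \eqref{eq:claim} and (a) imply (b).

The claim is vacuous for $k=1$. Assume it for some $k$ and all $\tau$. Fix $\tau$, and put $c=c_{k+1}(j)$ and $g=m-j\geq r\geq2$. We have
\begin{equation}\label{eq:arith}
c_k(i)+i(g-1)\geq c\qquad(1\leq i\leq j),
\end{equation}
because the difference of the two sides is $(i-1)(g-1)$ if $k=1$, and $(i-1)(g-2)$ if $k\geq2$.

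{\it Step 1: removing a lag.} Let $N=\{w\in\V:w|_T\to\tau\}$. By Proposition~\ref{prop:step}(c), the rule $C\star\Psi\mapsto\Psi$ gives homotopy equivalences
\[
\E_{k+1}(\V_\tau)\to\E_k(N),\qquad\E_{k+2}(\V_\tau)\to\E_{k+1}(N).
\]
They commute with the inclusions up to homotopy. Indeed, the two composites send $C\star\Psi$ to $\Psi$ and to itself. These are joined by $(sC)\star\Psi$, which stays in $\E_{k+1}(N)$ by Proposition~\ref{prop:step}(b). It therefore suffices to show that
\begin{equation}\label{eq:goal}
H_n(\E_{k+1}(N),\E_k(N))=0\quad\mbox{for }n<c .
\end{equation}

{\it Step 2: duality.} We use three standard facts on cohomology with compact supports (Bredon, 1997), applied to locally compact semialgebraic sets. The first is the duality $H_n(E,E\setminus Z)\cong H_c^{e-n}(Z)$, for $Z$ closed in an open set $E\subset\R^e$. The second is the long exact sequence of an open subset and its complement. The third, from the Leray spectral sequence, says that if $H_c^*$ of every fiber of a continuous map $Z\to L$ vanishes above degree $s$, then $H_c^*(Z)$ vanishes above degree $s+\dim L$.

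Let $\mathbb A_k$ be the affine space obtained by dropping the determinant condition from $\E_k$. Then $\E_k=\E_{k+1}\cap\mathbb A_k$ is open in $\mathbb A_k$, and $\ev:\mathbb A_k\to\R^{m\times q}$ is affine and onto. Hence $\mathbb A_{k+1}=\mathbb A_k\oplus J$ for a linear space $J$ along which $\ev$ is constant. The set
\[
O=\{\Upsilon+\zeta:\ \Upsilon\in\E_k,\ \zeta\in J,\ |\zeta|<\mathrm{dist}(\Upsilon,\mathbb A_{k+1}\setminus\E_{k+1})\}
\]
is open and semialgebraic in $\E_{k+1}$. It deformation retracts onto $\E_k$ without changing $\ev$. Put $d=\dim\mathbb A_{k+1}-mq$. For a locally closed semialgebraic set $A\subset\V$ define
\[
D(A)=\sup\{s:H_c^{s+d}(\E_{k+1}(A)\setminus O)\neq0\},
\]
with $\sup\emptyset=-\infty$. The three facts give the following rules.
\begin{enumerate}
\item[(D1)] If $A$ is open in an affine subspace of dimension $e$, then $H_n(\E_{k+1}(A),\E_k(A))$ vanishes for all $n<s$ if and only if $D(A)\leq e-s$.
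\item[(D2)] If $Y$ is closed in $A$, then $D(A)\leq\max\{D(A\setminus Y),D(Y)\}$ and $D(A\setminus Y)\leq\max\{D(A),D(Y)+1\}$.
\item[(D3)] If $f:A\to L$ is continuous and semialgebraic, with $L$ locally compact, then $D(A)\leq\dim L+\sup_{b\in L}D(f^{-1}(b))$.
\end{enumerate}
In particular $D(\V)=-\infty$, since $\E_k$ and $\E_{k+1}$ are contractible. By (D1), \eqref{eq:goal} is equivalent to $D(N)\leq mq-c$.

{\it Step 3: stratifying the complement of $N$.} An {\it obstruction of size $i$} is a pair $b=(S,Q)$, where $S\subset T$ is a subspace of dimension $i$ and $Q$ is an automorphism of $S$ whose eigenvalues all have real part at most $1/2$. Put $A_b=\{w\in\V:w|_S=\tau Q\}$. This set is open in an affine space of dimension $m(q-i)$. The induction hypothesis, (D1) and \eqref{eq:arith} give
\begin{equation}\label{eq:Ab}
D(A_b)\leq\delta_i:=m(q-i)-c+i(g-1).
\end{equation}
This also holds for $i=0$, where $A_b=\V$.

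Suppose $w$ lies in both $A_{(S_1,Q_1)}$ and $A_{(S_2,Q_2)}$. Then $\tau^{-1}w$ is an automorphism of $S_1+S_2$, and each of its eigenvalues is an eigenvalue of $Q_1$ or $Q_2$. So every $w\in\V$ has a unique largest obstruction $b(w)$. By \eqref{eq:bad}, its size is zero exactly when $w\in N$.

The size of $b(w)$ is upper semicontinuous, and $b(w)$ is continuous on each set where the size is constant. To see this, let $w_n$ converge to $w$ in $\V$, and pass to a subsequence along which the subspaces of $b(w_n)$ converge in a Grassmannian. The automorphisms converge as well. Their limit is invertible because $w$ is injective, and its eigenvalues remain in the closed half-plane. The limit is thus an obstruction for $w$, which proves both statements.

Let $A_b^\circ=\{w:b(w)=b\}$. We show by downward induction on the size $i$ of $b$ that $D(A_b^\circ)\leq\delta_i$. For $i=j$ this is \eqref{eq:Ab}. For $i<j$ and $1\leq l\leq j-i$, let $Y_l$ be the set of $w\in A_b$ for which $b(w)$ has size $i+l$. The map $w\mapsto b(w)$ sends $Y_l$ into the set of obstructions $b^+$ of size $i+l$ that extend $b$, and its fibers are the sets $A_{b^+}^\circ$. These obstructions form a locally compact semialgebraic set of dimension at most
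\[
l(j-i-l)+l(i+l)=lj ,
\]
where the first term counts the subspace and the second the extension of $Q$. By (D3),
\[
D(Y_l)\leq lj+\delta_{i+l}=\delta_i+l(j-m+g-1)=\delta_i-l .
\]
The sets $\bigcup_{l\geq s}Y_l$ are closed in $A_b$. So the first part of (D2) gives $D(A_b\setminus A_b^\circ)\leq\delta_i-1$. The second part and \eqref{eq:Ab} then give $D(A_b^\circ)\leq\delta_i$. For $i=0$ this reads $D(N)\leq mq-c$, as required. $\Box$

\pf{Theorem \ref{thm:connected}}
With $x_k=y=-\alpha$, the set \eqref{eq:chains} is open in the contractible manifold $\X\times(\R^{m\times q})^{k-2}$. At a point of its complement, take the largest $j$ for which $x_j\to x_{j+1}$ fails. Then $x_{j+1}$ has rank $q$, and Proposition~\ref{prop:step}(b) confines $x_j$ to a set of codimension at least $r$. So the complement is a closed semialgebraic set of codimension at least $r$. By general position, \eqref{eq:chains} is nonempty and $(r-2)$-connected.

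The space $\V$ is $(r-1)$-connected, and $\pi_r(\V)$ is $\mathbb Z$ or $\mathbb Z/2$. A generator is the sphere obtained by moving one column around the span of the others (Steenrod, 1951, Section 25). If $r\geq2$, the Hurewicz theorem gives $H_{r-1}(\mathcal P)\cong\pi_r(\V)\neq0$. In this case $m\geq3$, so $n_k\geq r-1$ for $k\geq3$, and Theorem~\ref{thm:loop}(b) gives $H_{r-1}(\G_k(\Pi))\neq0$.

Let $r=1$. It suffices to find two members of $\G_3(\Pi)$ whose paths are not homotopic. By the count following \eqref{eq:bad}, there is $x\in\X$ such that $x-\nu y$ has rank $q$ for every complex $\nu$. The Kronecker form of this $(q+1)\times q$ pencil is then a single singular block (Gantmacher, 1959, Chapter XII). That is, we may identify $\R^q$ and $\R^m$ with the real polynomials in $\xi$ of degrees at most $q-1$ and $q$, so that $x$ is the inclusion and $y$ is multiplication by $\xi$. Define
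\[
w_\epsilon(1)=-1+\epsilon\xi,\qquad w_\epsilon(\xi^j)=\xi^{j+1}\quad(1\leq j<q).
\]
The map $(1-z)w_\epsilon+zy$ sends $\xi^j$ to $\xi^{j+1}$ for $j\geq1$, and sends $1$ to a nonzero polynomial of degree at most one. Thus $w_\epsilon\to y$ for all real $\epsilon$. The map $F(z,\epsilon)=(1-z)x+zw_\epsilon$ has columns
\[
1-2z+\epsilon z\xi,\qquad \xi^j(1-z+z\xi)\quad(1\leq j<q).
\]
The last $q-1$ columns are always independent and have no constant term. At $z=1/2$ they are multiples of $\xi(1+\xi)$. So $F$ loses rank only at $(z,\epsilon)=(1/2,0)$, and in particular $x\to w_{\pm1}\to y$.

By Propositions~\ref{prop:step}(a) and~\ref{prop:polygon}, the polygons $\beta,x,w_{\pm1},y$ represent the paths of two members of $\G_3(\Pi)$. The triangle $w_1,y,w_{-1}$ lies in $\V$, so the polygons differ by the loop that $F$ traces on the boundary of $[0,1]\times[-1,1]$. Modulo the last $q-1$ columns, the first column defines a map from this rectangle to a plane, with a single zero. Its partial derivatives there are the classes of $-2$ and $\xi/2$, which are independent. The first column therefore winds once around the span of the others, and the loop generates $\pi_1(\V)\neq0$. $\Box$

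\pf{Theorem \ref{thm:rankone}}
Conjugation of $\Phi$ preserves admissibility and $\tr\Pi$, so we may assume that $\Pi$ is not symmetric. Then $a=\beta$ and $u=y/|y|$ satisfy $u\neq\pm a$, where $y=-\alpha$, and $\tr\Pi=-a'y$. With $u_k=u$, define
\[
\M(a,u)=\{(u_1,\ldots,u_{k-1})\in(S^{m-1})^{k-1}:\ a'u_1>0,\ u_{j+1}\neq-u_j\mbox{ for }1\leq j<k\}.
\]
After alternating signs, this is a variant of the billiard configuration space of Farber (2002), with a hemisphere in place of one end point. We treat it by the broken geodesic method (Milnor, 1963).

{\it Step 1: removing the lengths.} For nonzero vectors, $x\to w$ fails exactly when $w=\lambda x$ with $\lambda<0$ or $\lambda\geq2$. Write $x_j=e^{\lambda_j}u_j$ with $|u_j|=1$. The conditions in \eqref{eq:chains} say that the directions lie in $\M(a,u)$, that $\lambda_1<\log(2/a'u_1)$, and that $\lambda_{j+1}-\lambda_j<\log2$ whenever $u_{j+1}=u_j$. For fixed directions they are convex in $(\lambda_1,\ldots,\lambda_{k-1})$.

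If $u_{j+1}\neq u_j$ for some $j$, the conditions are met by taking $\lambda_1=\cdots=\lambda_j$ very negative and $\lambda_{j+1}=\cdots=\lambda_k$. If all directions equal $u$, they can be met if and only if $a'y<2^k$. By the convexity principle, $\G_k(\Pi)$ is homotopy equivalent to $\M(a,u)$ in case (a), and to $\M(a,u)$ minus a point in case (b). The manifold $\M(a,u)$ has dimension $(k-1)(m-1)$ and no compact component. Deleting a point therefore wedges on a sphere of one dimension less.

{\it Step 2: critical points.} The function
\[
f=-\log(a'u_1)-\sum_{j=1}^{k-1}\log(1+u_j'u_{j+1})
\]
is smooth, proper and bounded below on $\M(a,u)$. Let $s$ be the angle between $a$ and $u_1$, and $t_j$ the angle between $u_j$ and $u_{j+1}$. The first term has a gradient of length $\tan s$ at $u_1$. The $j$th summand has gradients of length $\tan(t_j/2)$ at $u_j$ and at $u_{j+1}$. Each gradient is tangent to the corresponding arc and points away from it. Hence a point is critical exactly when $a,u_1,\ldots,u_k$ advance in one direction along a great circle, with steps $t/2,t,\ldots,t$ for some $t\in(0,\pi)$.

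The critical points thus correspond to the geodesics from $a$ to $u$ of length $L=(k-\frac12)t<(k-\frac12)\pi$. Let $\theta\in(0,\pi)$ be the angle between $a$ and $u$. There is exactly one geodesic with length in $(j\pi,(j+1)\pi)$, and its length is $j\pi+\theta$ for even $j$ and $(j+1)\pi-\theta$ for odd $j$. Those with $j\leq k-2$ always qualify. The one with $j=k-1$ qualifies if and only if $(-1)^ka'u<0$. So there are $\ell+1$ critical points.

{\it Step 3: indices.} By reflection symmetry, the Hessian splits into variations within the plane of $a$ and $u$ and variations normal to it. The first part is positive definite, since $-\log\cos s$ and $-\log(1+\cos t)$ have positive second derivatives. For the second, replace $u_j$ by $(1-|\eta_j|^2)^{1/2}u_j+\eta_j$, with $\eta_j$ in the normal space $\R^{m-2}$. The quadratic term of $f$, multiplied by $2(1+\cos t)$, is
\[
|\eta_1|^2+2\cos t\sum_{j=1}^{k-1}|\eta_j|^2-2\sum_{j=1}^{k-2}\eta_j'\eta_{j+1}.
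\]
In each normal coordinate, this form has the eigenvectors $\eta_j=\sin((j-\frac12)\varphi_i)$, where $\varphi_i=i\pi/(k-\frac12)$ and $1\leq i\leq k-1$. The eigenvalues are $2\cos t-2\cos\varphi_i$. They are nonzero, and negative exactly when $i\pi<L$. So $f$ is a Morse function whose critical points have indices $j(m-2)$, $0\leq j\leq\ell$. This gives the cell structure (Milnor, 1963, Theorem 3.5).

If $m\neq3$, no two cells have consecutive dimensions, and the cellular boundary maps vanish. If $m=3$, rescale $y$ so that case (a) holds, which leaves $\M(a,u)$ unchanged. By Theorem~\ref{thm:loop}(b), $H_i(\M(a,u))$ maps onto $H_i(\Omega S^2)=\mathbb Z$ for $i\leq k-2$. There is one cell in each dimension up to $\ell\leq k-1$, so all boundary maps vanish in this case too. $\Box$

\pf{Theorem \ref{thm:twosided}}
As in Proposition~\ref{prop:factor}, $\mathfrak T_k(U,W)$ is homeomorphic to $\E_k(A)$ with $A=\{y\in\V:Wy=0\}$. By Theorem~\ref{thm:connected}, $\ev$ maps this set onto $A\cong GL_q(\R)$, which is disconnected. This proves the first claim.

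In both special cases, $a'u\neq0$ means that the range and null space of $\Pi$ are complementary, a property preserved by conjugation. We may therefore assume $u\neq\pm a$. By the previous proof, it is enough to show that $\E_k(A)$ is homotopy equivalent to $\M(a,u)\sqcup\M(-a,u)$.

If $q=1$, then $x_k$ has direction $\pm u$ and arbitrary length. Unit lengths are feasible for all permitted directions. Removing the lengths from \eqref{eq:chains} thus leaves $\M(a,u)\sqcup\M(a,-u)$, and the antipodal map identifies $\M(a,-u)$ with $\M(-a,u)$.

If $r=1$, use the coordinates $(x_1,C_2,\ldots,C_k)$, and put $v_k=u$ and $v_{j-1}=(I_m-C_j')v_j$. The condition $Wx_k=0$ becomes $v_1'x_1=0$. Write $x_1=\beta G+a\zeta'$, where $I_q-G\in\St_q$ and $\zeta\in\R^q$. The condition is then $v_1'\beta G+(a'v_1)\zeta'=0$. Since $G$ is invertible and $v_1\neq0$, it has a solution $\zeta$ if and only if $a'v_1\neq0$, and the solution is unique. Hence $\E_k(A)$ is homeomorphic to the product of the contractible set $\St_q$ with $\{(C_2,\ldots,C_k):a'v_1\neq0\}$. By Proposition~\ref{prop:step}(c), the latter is homotopy equivalent to the set of chains $u=v_k\to\cdots\to v_1$ with $a'v_1\neq0$. Unit lengths are again feasible, and removing the lengths leaves $\M(a,u)\sqcup\M(-a,u)$. $\Box$

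\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ansley, C. F. and Kohn, R. (1986). A note on reparameterizing a vector autoregressive moving average model to enforce stationarity. {\it J. Statist. Comput. Simul.} 24, 99--106.
\item Bauer, D., Matuschek, L., de Matos Ribeiro, P. and Wagner, M. (2020). A parameterization of models for unit root processes: structure theory and hypothesis testing. {\it Econometrics} 8(4), 42.
\item Boyd, S., El Ghaoui, L., Feron, E. and Balakrishnan, V. (1994). {\it Linear Matrix Inequalities in System and Control Theory}. SIAM.
\item Bredon, G. E. (1997). {\it Sheaf Theory}, 2nd ed. Springer.
\item Brockett, R. W. (1976). Some geometric questions in the theory of linear systems. {\it IEEE Trans. Automat. Control} 21, 449--455.
\item Bu, J., Mesbahi, A. and Mesbahi, M. (2019). On topological properties of the set of stabilizing feedback gains. arXiv:1904.08451.
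\item Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. {\it Econometrica} 55, 251--276.
\item Farber, M. (2002). Topology of billiard problems, I. {\it Duke Math. J.} 115, 559--585.
\item Gantmacher, F. R. (1959). {\it The Theory of Matrices}, Vol.~2. Chelsea.
\item Hautus, M. L. J. (1970). Stabilization, controllability and observability of linear autonomous systems. {\it Indag. Math.} 32, 448--455.
\item Heaps, S. E. (2023). Enforcing stationarity through the prior in vector autoregressions. {\it J. Comput. Graph. Statist.} 32, 74--83.
\item Johansen, S. (1995). {\it Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}. Oxford University Press.
\item Kozlowski, A. and Yamaguchi, K. (2000). Topology of complements of discriminants and resultants. {\it J. Math. Soc. Japan} 52, 949--959.
\item Milnor, J. (1963). {\it Morse Theory}. Princeton University Press.
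\item Mostovoy, J. (2001). Spaces of rational loops on a real projective space. {\it Trans. Amer. Math. Soc.} 353, 1959--1970.
\item Paulin, D. and Elvira, V. (2026). Scalable estimation of VARMA models. arXiv:2608.06340.
\item Roy, A. and McElroy, T. S. (2021). Constrained parameterization of reduced rank and co-integrated vector autoregression. arXiv:2104.02698.
\item Roy, A., McElroy, T. S. and Linton, P. (2019). Constrained estimation of causal invertible VARMA. {\it Statist. Sinica} 29, 455--478.
\item Segal, G. (1979). The topology of spaces of rational functions. {\it Acta Math.} 143, 39--72.
\item Steenrod, N. (1951). {\it The Topology of Fibre Bundles}. Princeton University Press.
\item Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. {\it Biometrika} 50, 129--134.
\item Zheng, Y., Tang, Y. and Li, N. (2021). Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. arXiv:2102.04393.
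\end{list}}

\end{document}
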